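# Exact Recovery with Node-Dependent Homophily: Why Self-Loops Fail and Which Activation Succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Contextual Stochastic Block Model (CSBM), a linear Graph Convolutional Network (GCN) reaches the exact recovery threshold $I(a,b,c)=1$ when its self-loop is tuned to the ratio $a/b$ of the connection rates. We ask what happens when every node has its own unknown rates $(a_i,b_i)$, and so calls for its own self-loop. For independent edges with arbitrary probabilities, we show that $\min_i I(a_i,b_i,c)>1$ still suffices. No self-loop attains this threshold, even one that is an arbitrary function of the degree. A GCN with one convolution, an explicit activation and no tuning parameter attains it, and this activation is unique up to an additive constant. We also characterize all node-wise error exponents that one algorithm can attain simultaneously, which gives a closed-form sharp threshold for populations of weak and strong nodes. In the worst case, ignorance of the rates costs exactly one quarter of the exponent. If the feature strength also varies between nodes, the threshold exactly doubles.

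## 1 Introduction

A GCN classifies a node by weighing its own features against those of its neighbors. Wang and Wang [21] found the right weight on the semi-supervised CSBM. Let the edge probabilities be $a\log N/N$ within classes and $b\log N/N$ between classes, and let the squared feature signal be $c\log N$. They showed that a trained linear GCN with self-loop

$$\rho=\frac{2c\log N}{\log(a/b)} \tag{1.1}$$

classifies all test nodes correctly whenever

$$I(a,b,c):=\tfrac12\big[(\sqrt a-\sqrt b)^2+c\big]>1,$$

and that no algorithm does so when $I<1$.

Formula (1.1) gives all nodes the same ratio $a/b$. In real networks, local homophily varies widely within one graph [20]. A node with its own rates $(a_i,b_i)$ has its own optimal self-loop, and its edges are the only evidence about those rates. Exact recovery is decided by the nodes whose edges are most atypical, so this evidence is misleading where it is needed. We study three questions.

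1. Does the threshold survive when the rates are node-dependent and unknown?
2. Can some self-loop still reach it? If not, which network can?
3. What is lost compared with a learner who knows the rates?

The threshold survives, but reaching it requires a particular nonlinearity. Let $\hat\mu$ be the label-weighted mean of the training features, and let $P_i,Q_i$ count the neighbors of $i$ that appear to belong to each class. The network is

$$f_i=F_\ell(P_i)-F_\ell(Q_i)+\langle x_i,\hat\mu\rangle,\qquad \ell=\sqrt{\big(\log N-\tfrac12\|\hat\mu\|^2\big)_+}, \tag{1.2}$$

with activation

$$F_\ell(t)=2t\,\operatorname{arsinh}\frac{\ell}{2\sqrt t}+\ell\sqrt{t+\ell^2/4},\qquad F_\ell(0)=\ell^2/2 . \tag{1.3}$$

### 1.1 Related work

*Exact recovery with node features.* The CSBM was introduced in [11]. Exact recovery thresholds are known for block models [1, 3], for the CSBM [2, 21], and for more general attributes [6, 13]. In these models all nodes of a class have the same rates. We borrow from [3] the reduction to a test on the neighbor counts of one node.

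*Heterogeneous graphs.* Degree correction [5, 17] multiplies $a_i$ and $b_i$ by a common factor, which leaves (1.1) unchanged. Dreveton et al. [14] give node-wise Chernoff exponents for the popularity-adjusted block model, without features. Their exponents change a node's label while holding its popularity parameters fixed. Here the label and the rates may change together, which causes the losses in Section 3.1. Mao et al. [20] introduced a CSBM with subgroups of different homophily and proved PAC-Bayesian bounds for it.

*Graph convolutional networks.* Baranwal et al. [7] proved that a linear GCN generalizes to new edge probabilities, under non-sharp conditions and at larger degrees. The Bayes-optimal architectures of [8, 22] apply a nonlinearity, determined by known rates, to each message. Ours is applied after aggregation and compensates for unknown rates. Degree-dependent scalings were proposed in [10], and skip connections on the homogeneous CSBM are analyzed in [15].

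*Composite testing.* Testing with unions of relative-entropy balls goes back to Hoeffding [19]. Asking for the largest attainable fraction of an oracle exponent is the competitive minimax approach of Feder and Merhav [16]. Birgé [9] constructs tests between Hellinger balls of Poisson processes. For convex sets of Poisson intensities, affine tests are near-optimal [18], but our set $\{\sqrt a-\sqrt b\ge\text{const}\}$ is not convex. The square root makes large Poisson counts approximately Gaussian [4, 12]. The function $F_\ell$ is a version of this transform that is exact at the large-deviation scale for counts of order $\log N$.

### 1.2 Main contributions

1. We determine the attainable node-wise exponents and the exact recovery threshold, for all algorithms (Theorems 3.2, 3.4 and 3.5).
2. We prove that one-layer linear GCNs miss the threshold, even with degree-dependent weights (Theorem 3.6).
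3. We prove that (1.2) attains the threshold and that its activation is unique (Theorems 3.7 and 3.8).

The guarantee for (1.2) holds in dimension $d=o(N\log N)$. On the homogeneous model, the guarantees in [21] require $d\lesssim\sqrt{N\log N}$ for ridge regression and $d=o(\log^2N)$ for the gradient-trained GCN.

## 2 Preliminaries

### 2.1 The CSBM with node-dependent rates

Write $L=\log N$. The nodes are split into a training set $\mathcal V_{\rm tr}$ of even size $n$ and a test set $\mathcal V_{\rm te}$.

**Definition 2.1.** An *instance* consists of labels $y\in\{\pm1\}^N$, a unit vector $\mu\in\mathbb R^d$, feature strengths $c_i>0$, and a symmetric matrix $(\pi_{ij})$ with entries in $[0,1]$ and zero diagonal. Independently,

$$A_{ij}=A_{ji}\sim \mathrm{Ber}(\pi_{ij})\quad(i<j),\qquad x_i\sim\mathcal N\big(\sqrt{c_iL}\,y_i\mu,\ I_d\big).$$

An estimator sees $A$, all features, and the training labels.

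The *rates* of node $i$ are

$$a_i=\frac2L\sum_{j:\,y_j=y_i}\pi_{ij},\qquad b_i=\frac2L\sum_{j:\,y_j\ne y_i}\pi_{ij}.$$

Put $u_i=\sqrt{a_i/2}$, $v_i=\sqrt{b_i/2}$ and $s_i=\sqrt{c_i/2}$. We call $\delta_i=u_i-v_i$ the *margin* of $i$. Then

$$I_i:=I(a_i,b_i,c_i)=\delta_i^2+s_i^2 .$$

In the logarithmic regime of [21], all pairs $(a_i,b_i)$ converge to the pair denoted there by $(a_\tau,b_\tau)$.

### 2.2 Node classification

**Definition 2.2.** An estimator *achieves exact recovery* on a class of instances if $\inf\mathbb P(\hat y_{\rm te}=y_{\rm te})\to1$, where the infimum is over the class. Exact recovery is *impossible* on the class if $\inf\mathbb P(\hat y_{\rm te}=\pm y_{\rm te})\to0$ for every estimator. A score $f$ classifies $i$ correctly if $y_if_i>0$.

### 2.3 The graph convolution

Let $\hat\mu=\frac1n\sum_{j\in\mathcal V_{\rm tr}}y_jx_j$. This is one gradient step from zero on the square loss of a linear model. Set $\tilde y_j=y_j$ on training nodes and $\tilde y_j=\operatorname{sign}\langle x_j,\hat\mu\rangle$ on test nodes. One convolution of the one-hot encoding of $\tilde y$ gives

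$$P_i=\sum_jA_{ij}\mathbf 1\{\tilde y_j=1\},\qquad Q_i=\sum_jA_{ij}\mathbf 1\{\tilde y_j=-1\}.$$

All our estimators decide node $i$ from $P_i$, $Q_i$, $\langle x_i,\hat\mu\rangle$ and $\|\hat\mu\|$.

## 3 Main results

**Assumption 3.1.** As $N\to\infty$, $n/N\to\tau\in(0,1)$ and $d=o(N\log N)$. For a constant $c>0$, every test node has $a_i\ge b_i$ and expected degree at most $N^{c/3}$. Except in Theorem 3.5, $c_i=c$ for all $i$, and we write $s=\sqrt{c/2}$ and $\theta=\sqrt{cL}$.

The matrix $(\pi_{ij})$ need not have low rank or any other structure. Let $\mathcal C(I_0)$ be the class of instances in which every test node has $I_i\ge I_0$.

### 3.1 Information-theoretic limits

Let $\Delta\subset[0,\infty)$ be nonempty and bounded, and let $E:\Delta\to(0,\infty)$ be nondecreasing. We call $E$ *attainable* if one estimator satisfies

$$\mathbb P(\hat y_i\ne y_i)\le N^{-E(\delta)+o(1)}$$

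uniformly over instances, test nodes $i$, and $\delta\in\Delta$ with $\delta\le\delta_i$.

**Theorem 3.2 (Attainable exponents).** *The function $E$ is attainable if and only if*

$$\sqrt{E(\delta)}+\sqrt{E(\delta')}\le\sqrt{(\delta+\delta')^2+2c}\qquad\text{for all }\delta,\delta'\in\Delta. \tag{3.1}$$

Condition (3.1) says that the open discs with centers $(\delta,s)$ and $-(\delta',s)$ and squared radii $E(\delta)$ and $E(\delta')$ are disjoint. Necessity comes from nodes of large degree, whose counts are nearly Gaussian. The main work is to show that nodes of smaller degree create no further obstruction, although their rate functions are not quadratic.

For $\Delta=\{\delta\}$, the best exponent is $\delta^2+c/2$. So a learner who is told $\delta_i$ attains the CSBM exponent $I_i$ at node $i$. Without that information there is a loss.

**Corollary 3.3 (Price of adaptation).** *Let $\lambda>0$. The function $E(\delta)=\lambda(\delta^2+c/2)$ is attainable on every bounded $\Delta$ if and only if $\lambda\le3/4$.*

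For exact recovery, the number of weak nodes matters. Let $0\le\delta_0\le\delta_1$, and let $\alpha:[\delta_0,\delta_1]\to(0,1]$ be nondecreasing with $\alpha(\delta_1)=1$. Let $\mathcal M(\alpha)$ be the class in which all test margins are at least $\delta_0$ and, for each $\delta\in[\delta_0,\delta_1]$, at most $N^{\alpha(\delta)}$ of them are at most $\delta$. Define

$$\mathcal I(\alpha,c)=\inf_{\delta,\delta'\in[\delta_0,\delta_1]}\frac{(\delta+\delta')^2+2c}{\big(\sqrt{\alpha(\delta)}+\sqrt{\alpha(\delta')}\big)^2}.$$

**Theorem 3.4 (Sharp threshold).** *Exact recovery on $\mathcal M(\alpha)$ is achievable if $\mathcal I(\alpha,c)>1$ and impossible if $\mathcal I(\alpha,c)<1$.*

Taking $\alpha\equiv1$ gives $\mathcal I=\delta_0^2+c/2$. Thus, for $c<2$, the threshold on $\mathcal C(I_0)$ is $I_0=1$, as in the CSBM.

The terms with $\delta\ne\delta'$ have no counterpart in the CSBM. For example, take $c=0.2$, and let all but $N^{0.09}$ test nodes have margin at least $1$. A learner who knows which nodes are the exceptions makes at most $N^{0.09-0.1+o(1)}+N^{1-1.1+o(1)}\to0$ errors in expectation. Otherwise exact recovery is impossible, since $\mathcal I\le1.4/1.69<1$.

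A common feature strength is essential for the threshold to stay at $1$.

**Theorem 3.5 (Node-dependent features).** *Allow the $c_i$ to be arbitrary and unknown in a fixed interval $[c,C]$.*

*(a) If $I_0>2$, the score $F_{\sqrt{L/2}}(P_i)-F_{\sqrt{L/2}}(Q_i)+\sqrt L\,\langle x_i,\hat\mu\rangle/\|\hat\mu\|$ achieves exact recovery on $\mathcal C(I_0)$, for all $0<c\le C$.*

*(b) If $0<I_0<2$, there are $0<c<C$ for which exact recovery on $\mathcal C(I_0)$ is impossible.*

### 3.2 Performance of linear GCNs

We give the linear GCN the true direction $\mu$, which is no restriction when $d=1$. Write $\xi_j=\langle x_j,\mu\rangle$, and let $D_i$ be the degree of $i$. The weights below may be chosen after seeing all data and all test labels.

**Theorem 3.6 (Self-loops fail).** *Let $0<c<2$.*

*(a) Fix $\delta\in(0,1)$ and $\gamma\ne1/2$. There are instances with all test margins equal to $\delta$ on which, with probability tending to $1$, every score*

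$$f_i=\beta_1D_i^{-\gamma}(A\xi)_i+\beta_2\xi_i,\qquad\beta_1,\beta_2\in\mathbb R,$$

*misclassifies a test node of positive degree.*

*(b) There are $I_0>1$ and instances in $\mathcal C(I_0)$ on which, with probability tending to $1$, every score*

$$f_i=\beta_1(D_i)(A\xi)_i+\beta_2(D_i)\xi_i+\beta_0(D_i)$$

*misclassifies a test node, whatever the functions $\beta_0,\beta_1,\beta_2$.*

The architecture of [21] has $\gamma=0$, and mean aggregation with a skip connection has $\gamma=1$. By (a), both can fail whenever the graph alone ($\delta<1$) and the features alone ($c<2$) are below threshold. This includes instances in which every $I_i$ is arbitrarily close to $2$.

### 3.3 Performance of the nonlinear GCN

**Theorem 3.7 (Achievability).** *Let $0<c<2$. The network (1.2) achieves exact recovery on $\mathcal C(I_0)$ for every $I_0>1$.*

The network is given none of $c$, $I_0$, $a_i$, $b_i$. For $c>2$ the features alone suffice, and the same proof applies with $\ell=0$.

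The activation has a simple interpretation. The typical errors of a node with rates $(a,b)$ have about $t=\frac12\sqrt{ab}\,L$ neighbors in each class, and (1.1) gives each neighbor the weight $\frac12\log(a/b)$. On the curve $I(a,b,c)=1$, the value of $t$ determines $(a,b)$, and the corresponding weight is $F_\ell'(t)$ with $\ell^2=(1-c/2)L$. So the activation applies each critical self-loop at the counts where that self-loop matters. This requirement forces its form.

**Theorem 3.8 (Uniqueness).** *Let $0<c<2$ and $\ell_*=\sqrt{1-c/2}$. Let $\sigma:[0,\infty)\to\mathbb R$ be differentiable on $(0,\infty)$. If the score*

$$L\sigma(P_i/L)-L\sigma(Q_i/L)+\langle x_i,\hat\mu\rangle$$

*achieves exact recovery on $\mathcal C(I_0)$ for every $I_0>1$, then $\sigma-F_{\ell_*}$ is constant on $(0,\infty)$.*

This matches (1.2) because $F_{\ell\sqrt L}(Lt)=LF_\ell(t)$.

## 4 Discussion and conclusion

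The optimality of the linear GCN on the CSBM depends on the homogeneity of the graph, while the threshold itself does not. One explicit activation replaces the whole family of tuned self-loops. The unavoidable losses come from not knowing how informative each node's edges and features are.

Our lower bounds are minimax statements, so a particular structured graph may be easier. Theorem 3.6 concerns one linear layer. We have not treated deeper linear networks, more than two classes, or dimensions $d\gtrsim N\log N$.

## Appendix A. Large deviation estimates

For $p,q,u,\ell\ge0$ define

$$K(p,u)=p\log(p/u^2)-p+u^2,\qquad \Psi_\ell(p,q)=F_\ell(p)-F_\ell(q),$$

with $K(0,u)=u^2$ and $K(p,0)=\infty$ for $p>0$. Thus $K(\cdot,u)\ge0$ is the Cramér function of a Poisson variable with mean $u^2$. We use the normalized statistics

$$p_i=\frac{P_i}L,\qquad q_i=\frac{Q_i}L,\qquad t_i=\frac{\langle x_i,\hat\mu\rangle}{\|\hat\mu\|\sqrt{2L}},\qquad \hat s=\frac{\|\hat\mu\|}{\sqrt{2L}}.$$

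### A.1 Upper bounds

The key fact is that the right side of (A.1) depends on the rates only through $u-v$.

**Lemma A.1.** *For all $\ell,p,q,u,v\ge0$,*

$$K(p,u)+K(q,v)\ge2\ell(u-v)-\ell^2-\Psi_\ell(p,q). \tag{A.1}$$

*For $\ell>0$, $\Psi_\ell(p,q)$ has the sign of $p-q$. Moreover, $|\Psi_\ell(p,q)|$ is nondecreasing in $\ell$, and $|\Psi_\ell(p,q)|/\ell$ is nonincreasing in $\ell$.*

*Proof.* The case $\ell=0$ of (A.1) is trivial, so let $\ell>0$. For $p>0$, the convex function $u\mapsto K(p,u)-2\ell u$ is minimized at $u=\sqrt{p+\ell^2/4}+\ell/2$. There $u^2-p=\ell u$ and $\log(u/\sqrt p)=\operatorname{arsinh}\frac{\ell}{2\sqrt p}$. Hence

$$K(p,u)-2\ell u\ge-F_\ell(p)-\ell^2/2 .$$

For $q>0$, the convex function $v\mapsto K(q,v)+2\ell v$ is minimized at $v=\sqrt{q+\ell^2/4}-\ell/2$. There $v^2-q=-\ell v$ and $\log(\sqrt q/v)=\operatorname{arsinh}\frac{\ell}{2\sqrt q}$. Hence

$$K(q,v)+2\ell v\ge F_\ell(q)-\ell^2/2 .$$

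Both bounds are immediate when the count is zero. Their sum is (A.1).

Differentiating (1.3) gives $F_\ell'(t)=2\operatorname{arsinh}\frac{\ell}{2\sqrt t}$. The remaining claims follow by integration, since on $(0,\infty)$ the function $\operatorname{arsinh}z$ is positive and increasing and $\operatorname{arsinh}(z)/z$ is decreasing. ∎

**Lemma A.2.** *Allow $c_i\in[c,C]$ and fix $B>0$. There is a sequence $\eta_N\to0$, independent of the instance, such that the following holds for large $N$. There are an event $G$ with $\mathbb P(G^{\mathsf c})\le e^{-n/2}$ and random variables $S_i$, $i\in\mathcal V_{\rm te}$, such that*

$$\mathbb P(G\cap\{S_i\ge T\})\le8e^2(TL+2)^2N^{-T}\qquad(T\ge0). \tag{A.2}$$

*On $G$, simultaneously for all $\ell\in[0,B]$ and $w\in[-B,B]$,*

$$S_i+\eta_N\ge2\ell\delta_i-\ell^2+2ws_i-w^2-y_i\big(\Psi_\ell(p_i,q_i)+2wt_i\big). \tag{A.3}$$

*If all $c_i$ equal $c$, then also $|\hat s-s|\le\eta_N$ on $G$.*

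*Proof.* Write $\hat\mu=\bar\theta\mu+z/\sqrt n$, where $z\sim\mathcal N(0,I_d)$ and $\bar\theta$ is the training average of $\sqrt{c_jL}$. Let $G=\{\|z\|\le\sqrt d+\sqrt n\}$. Gaussian concentration gives $\mathbb P(G^{\mathsf c})\le e^{-n/2}$. On $G$,

$$\|\hat\mu-\bar\theta\mu\|\le1+\sqrt{d/n}=o(\sqrt L). \tag{A.4}$$

This proves the last claim and shows that $\kappa:=\langle\mu,\hat\mu\rangle/\|\hat\mu\|=1-o(1)$.

Condition on training features for which $G$ holds. For test nodes $j$, the variables $y_jt_j\sim\mathcal N(\kappa s_j,\frac1{2L})$ are independent of each other and of $A$. In particular,

$$\mathbb P(\tilde y_j\ne y_j)\le N^{-\kappa^2c/2}\le N^{-2c/5}.$$

Take $y_i=1$. The case $y_i=-1$ follows on replacing $(p_i,q_i,t_i)$ by $(q_i,p_i,-t_i)$. The pair $(P_i,Q_i)$ is a sum over $j\ne i$ of independent vectors in $\{(0,0),(1,0),(0,1)\}$, and it is independent of $t_i$. Write its conditional mean as $(U^2L,V^2L)$ with $U,V\ge0$. Both $|U^2-u_i^2|$ and $|V^2-v_i^2|$ are at most $N^{c/3-2c/5}$, so $U-V=\delta_i+o(1)$ uniformly. Set

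$$S_i=K(p_i,U)+K(q_i,V)+(t_i-\kappa s_i)^2 .$$

Then (A.3) follows from (A.1) and $(t_i-\kappa s_i)^2\ge2w(\kappa s_i-t_i)-w^2$.

For (A.2), let $X_1,X_2,X_3$ be the three terms of $LS_i$. The inequality $1+x\le e^x$ gives

$$\mathbb E e^{\lambda_1P_i+\lambda_2Q_i}\le\exp\big(U^2L(e^{\lambda_1}-1)+V^2L(e^{\lambda_2}-1)\big)\qquad(\lambda_1,\lambda_2\in\mathbb R).$$

For $k_1,k_2\ge0$, the event $\{X_1\ge k_1,X_2\ge k_2\}$ splits into four quadrants, according to the side of its mean on which each count lies. By Chernoff's bound, each has probability at most $e^{-k_1-k_2}$. Also $X_3$ is half the square of an independent standard Gaussian. Therefore

$$\mathbb P(X_1\ge k_1,X_2\ge k_2,X_3\ge k_3)\le8e^{-k_1-k_2-k_3}\qquad(k_3\ge0).$$

If $S_i\ge T$, this event occurs with $k_j=\min(\lfloor X_j\rfloor,\lceil TL\rceil)$ for $j=1,2$ and $k_3=(TL-k_1-k_2-2)_+$. A union bound over the at most $(TL+2)^2$ values of $(k_1,k_2)$ proves (A.2). ∎

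### A.2 Lower bounds

A *probe instance* has a balanced training set, and each test node has a *type* $(u,v,s)$ of constants with $u>0$ and $u\ge v\ge0$. Such a node has feature strength $2s^2$. It is joined to each training node of its own class with probability $2u^2L/n$, and to each other training node with probability $2v^2L/n$. There are no further edges.

The margin of this node is $u-v$. Its *data*, meaning its edges and feature vector, are independent of all other observations. Its *profile* is the triple consisting of its number of same-class neighbors, its number of other-class neighbors, and $y_i\xi_i$. Define its rate function by

$$\mathcal R(p,q,t)=K(p,u)+K(q,v)+(t-s)^2 .$$

Fix integers $k=pL+O(1)$ and $k'=qL+O(1)$, equal to zero if $p$, respectively $q$, is zero. A node *realizes* $(p,q,t)$ if its profile lies in

$$\{k\}\times\{k'\}\times[t\sqrt{2L}-1,\ t\sqrt{2L}+1].$$

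**Lemma A.3.** *If $\mathcal R(p,q,t)<\infty$, the profile has density $N^{-\mathcal R(p,q,t)+o(1)}$ uniformly on this set. If $\mathcal R(p,q,t)<1$ and $\Omega(N)$ test nodes have this type and a given label, then with probability tending to $1$ one of them realizes $(p,q,t)$.*

*Proof.* The counts are independent binomials. At values $O(L)$, their probabilities are $1+o(1)$ times the corresponding Poisson probabilities. Stirling's formula gives the two $K$ terms, and the Gaussian density gives the third. For the second claim, independence bounds the failure probability by $\exp(-N^{1-\mathcal R+o(1)})$. ∎

For a large constant $\omega$, define a type and a point by

$$\mathsf T_\omega(\delta,s)=(\omega+\tfrac\delta2,\ \omega-\tfrac\delta2,\ s),\qquad \zeta_\omega(Y,t)=\big((\omega+\tfrac Y2)^2,\ (\omega-\tfrac Y2)^2,\ t\big).$$

Taylor expansion gives $K((\omega+h)^2,\omega+h')\to2(h-h')^2$ as $\omega\to\infty$. So, for the type $\mathsf T_\omega(\delta,s)$,

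$$\mathcal R(\zeta_\omega(Y,t))\longrightarrow(Y-\delta)^2+(t-s)^2 . \tag{A.5}$$

**Lemma A.4.** *Let $\delta,\delta'\ge0$ and $s,s',E,E'>0$ satisfy*

$$\sqrt E+\sqrt{E'}>\sqrt{(\delta+\delta')^2+(s+s')^2}.$$

*There are constants $\omega,\varepsilon>0$ with the following properties for large $N$. Say that a node is of the first kind if it has label $+1$ and type $\mathsf T_\omega(\delta,s)$, and of the second kind if it has label $-1$ and type $\mathsf T_\omega(\delta',s')$.*

*(a) Consider two probe instances that differ only in the kind of node $i$. Every estimator errs at $i$ with probability at least $\frac12N^{-E+\varepsilon}$ in the first, or at least $\frac12N^{-E'+\varepsilon}$ in the second.*

*(b) Suppose $E,E'\le1$. Arrange $\lfloor\frac{1-\tau}3N^{E}\rfloor$ nodes of the first kind and $\lfloor\frac{1-\tau}3N^{E'}\rfloor$ of the second uniformly at random on a fixed set of that many test nodes. Fix the types and labels of all other nodes. Then every estimator has $\mathbb P(\hat y_{\rm te}=\pm y_{\rm te})\to0$.*

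*Proof.* The open discs with centers $(\delta,s)$ and $-(\delta',s')$ and squared radii $E$ and $E'$ share a point $(Y,t)$. A positive node realizing $\zeta_\omega(Y,t)$ and a negative node realizing $\zeta_\omega(-Y,-t)$ have the same numbers of positive and negative neighbors, and their $\xi_i$ lie in the same interval.

Let $\nu$ be the following law for a node's data. The neighbor sets are uniform with these sizes, $\xi_i$ is uniform on this interval, and the component of $x_i$ orthogonal to $\mu$ is standard Gaussian. By (A.5) and Lemma A.3, for large $\omega$ and small $\varepsilon$, the data laws of the two kinds satisfy

$$\mathbb Q\ge N^{-E+\varepsilon}\nu,\qquad\mathbb Q'\ge N^{-E'+\varepsilon}\nu .$$

For (a), draw the data of $i$ from $\nu$ and all other observations from their common law. The estimator outputs one of the two labels with probability at least $1/2$. That label is wrong in one of the two instances, which gives the claim.

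For (b), generate the data by first marking each node independently, with probability $N^{-E+\varepsilon}$ or $N^{-E'+\varepsilon}$ according to its kind. Marked nodes draw from $\nu$, and unmarked nodes draw from the normalized remainder of their law. Reveal the marked set and the kinds of all unmarked nodes.

This determines the numbers $J,J'$ of marked nodes of each kind. Both are binomial with means of order $N^\varepsilon$, so both tend to infinity in probability. Given the data and the revealed information, all $\binom{J+J'}J$ arrangements on the marked set are equally likely. The conditional probability of success is therefore at most $2/\binom{J+J'}J$, and bounded convergence finishes the proof. ∎

## Appendix B. Information-theoretic limits

### B.1 Proof of Theorem 3.2

Necessity is Lemma A.4(a) with $s'=s$, since $4s^2=2c$.

For sufficiency, assume (3.1). Its diagonal case gives

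$$E(\delta)\le\delta^2+s^2\le B^2,\qquad B:=\sqrt{(\sup\Delta)^2+s^2}. \tag{B.1}$$

Define

$$R_\delta(p,q)=\max_{0\le\ell\le B}\{2\ell\delta-\ell^2-\Psi_\ell(p,q)\}\ge0,$$

$$\mathcal A=\bigcup_{\delta\in\Delta}\big\{(p,q,t):R_\delta(p,q)+(t-s)^2<E(\delta)\big\}.$$

**Lemma B.1.** *The points $(p,q,t)$ and $(q,p,-t)$ never both lie in $\mathcal A$.*

*Proof.* Suppose they do, with witnesses $\delta$ and $\delta'$ respectively. Exchanging the two points if necessary, assume $\delta\le\delta'$. Then $E:=E(\delta)\le E':=E(\delta')$. Put

$$\phi(x)=E-(x-s)^2,\qquad\psi(x)=E'-(x+s)^2 .$$

Whenever both are nonnegative, apply the triangle inequality to the vectors $(\sqrt{\phi(x)},s-x)$ and $(\sqrt{\psi(x)},s+x)$, whose lengths are $\sqrt E$ and $\sqrt{E'}$. Together with (3.1), this gives

$$\sqrt{\phi(x)}+\sqrt{\psi(x)}\le\delta+\delta'. \tag{B.2}$$

Write $\Psi_\ell=\Psi_\ell(p,q)$. The two memberships say that, for all $\ell,\ell'\in[0,B]$,

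$$\phi(t)>2\ell\delta-\ell^2-\Psi_\ell,\qquad\psi(t)>2\ell'\delta'-\ell'^2+\Psi_{\ell'}. \tag{B.3}$$

In particular, $r=\sqrt{\phi(t)}$ and $r'=\sqrt{\psi(t)}$ lie in $(0,B]$.

*Case 1: $r\ge r'$.* The increasing function $\phi(x)-\psi(x)=E-E'+4sx$ vanishes at some $x_0\in[0,t]$. The sum $\phi(x)+\psi(x)=E+E'-2s^2-2x^2$ is at least as large at $x_0$ as at $t$. So $\phi(x_0)=\psi(x_0)>0$, and (B.2) at $x_0$ yields

$$\phi(t)+\psi(t)\le(\delta+\delta')^2/2 .$$

Adding the inequalities (B.3) with $\ell=\ell'=(\delta+\delta')/2$ gives the opposite strict inequality.

*Case 2: $r<r'$ and $p\ge q$.* Lemma A.1 gives $\Psi_{\delta'}\ge\Psi_\delta$. Taking $\ell=\delta$ and $\ell'=\delta'$ in (B.3), we get $\phi(t)+\psi(t)>\delta^2+\delta'^2$. But (B.1) gives $\phi(t)+\psi(t)\le E+E'-2s^2\le\delta^2+\delta'^2$.

*Case 3: $r<r'$ and $p<q$.* Taking $\ell=r$ and $\ell'=r'$ in (B.3), we get

$$r>\delta+\frac{|\Psi_r|}{2r},\qquad r'>\delta'-\frac{|\Psi_{r'}|}{2r'}.$$

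Lemma A.1 gives $|\Psi_r|/r\ge|\Psi_{r'}|/r'$. Hence $r+r'>\delta+\delta'$, contradicting (B.2). ∎

Now set $\hat y_i=1$ if $(p_i,q_i,t_i)\in\mathcal A$, and $\hat y_i=-1$ otherwise. Let $(p,q,t)$ denote $(p_i,q_i,t_i)$ if $y_i=1$, and $(q_i,p_i,-t_i)$ if $y_i=-1$. By Lemma B.1, an error at $i$ implies $(p,q,t)\notin\mathcal A$.

Let $\delta\in\Delta$ satisfy $\delta\le\delta_i$. Maximizing (A.3) over $\ell$ and $w$ shows that, on $G$, an error implies

$$S_i+\eta_N\ge R_\delta(p,q)+\min\{(t-s)^2,B^2\}\ge E(\delta).$$

Since $E\le B^2$, (A.2) gives $\mathbb P(\hat y_i\ne y_i)\le N^{-E(\delta)+o(1)}$ uniformly. ∎

### B.2 Proof of Corollary 3.3

Let $X=\sqrt{\delta^2+s^2}$ and $X'=\sqrt{\delta'^2+s^2}$. Since $\delta\ge X-s\ge0$ and $\delta'\ge X'-s\ge0$,

$$\begin{aligned}(\delta+\delta')^2+4s^2&\ge X^2+X'^2+2s^2+2(X-s)(X'-s)\\&=\tfrac34(X+X')^2+\tfrac14(X+X'-4s)^2 .\end{aligned}$$

So (3.1) holds for $\lambda\le3/4$. For $\delta=0$ and $\delta'=\sqrt8\,s$, it reads $16\lambda s^2\le12s^2$, which forces $\lambda\le3/4$. ∎

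### B.3 Proof of Theorem 3.4

Suppose $\mathcal I>1$. The function $E=\mathcal I\cdot\alpha$ satisfies (3.1) on $[\delta_0,\delta_1]$. Let $\delta_{(j)}$ be the minimum of $\delta_1$ and the $j$-th smallest test margin. The definition of $\mathcal M(\alpha)$ gives $N^{\alpha(\delta_{(j)})}\ge j$. By Theorem 3.2, the expected number of errors is at most

$$\sum_jN^{-\mathcal I\alpha(\delta_{(j)})+o(1)}\le N^{-(\mathcal I-1)\alpha(\delta_0)+o(1)}\sum_{j\le N}\frac1j\longrightarrow0 .$$

Suppose $\mathcal I<1$. Then some pair $\delta,\delta'$ satisfies the hypothesis of Lemma A.4 with $E=\alpha(\delta)$, $E'=\alpha(\delta')$ and $s'=s$. Apply part (b), giving all other test nodes margin $\delta_1+1$. Since $\alpha$ is nondecreasing, every resulting instance lies in $\mathcal M(\alpha)$. The average success probability tends to zero, and therefore so does the infimum. ∎

### B.4 Proof of Theorem 3.5

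(a) The score equals $L(\Psi_\ell(p_i,q_i)+2wt_i)$ with $\ell=w=1/\sqrt2$. By (A.3), on $G$ an error at $i$ implies

$$S_i+\eta_N\ge\sqrt2(\delta_i+s_i)-1\ge\sqrt{2I_0}-1>1 .$$

Apply (A.2) and a union bound.

(b) Choose $s\in(0,\sqrt{I_0})$ so small that $I_0+(\sqrt{I_0}+s)^2<4$. Apply Lemma A.4(b) with $\delta=s'=\sqrt{I_0}$, $\delta'=0$ and $E=E'=1$. Make all other test nodes of the first kind, and give the training nodes feature strength $2s^2$. These instances lie in $\mathcal C(I_0)$ with $c=2s^2$ and $C=2I_0$. ∎

## Appendix C. Analysis of linear GCNs

We prove Theorem 3.6. Both parts use probe instances with two types, in which each combination of type and label has $\Omega(N)$ nodes.

Given $A$, the variable $(A\xi)_i-\theta(Ay)_i$ is $\mathcal N(0,D_i)$. With probability tending to $1$, its absolute value is at most $2\sqrt{D_iL}$ for all $i$. On this event, a node realizing $(p,q,t)$ has

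$$y_i(A\xi)_i=\theta L\,(p-q+o(1)),\qquad y_i\xi_i=\sqrt{2L}\,(t+o(1)). \tag{C.1}$$

### C.1 Proof of Theorem 3.6(a)

Fix $0<\varepsilon<1-\max(\delta,s)$ and consider the three points

$$(Y,t)=(\delta,s),\quad(-\varepsilon,s),\quad(\delta,-\varepsilon).$$

By (A.5) and Lemma A.3, for each large fixed $\omega$, nodes of type $\mathsf T_\omega(\delta,s)$ realize all three points $\zeta_\omega(Y,t)$ with probability tending to $1$. At these points $p-q=2\omega Y$ and $p+q=2\omega^2+Y^2/2$.

Absorb the positive factors $\theta(2L)^{1-\gamma}$ and $\sqrt{2L}$ into $\beta_1$ and $\beta_2$. By (C.1), for large $\omega$ and $N$, correct classification of the three nodes requires

$$\beta_1\omega^{1-2\gamma}\chi\,Y+\beta_2t>0$$

at each point, where $\chi\in[\frac12,2]$ depends on the node. The first two inequalities force $\beta_2>0$. The last two then give

$$\frac{\varepsilon}{2\delta}<\frac{\beta_1}{\beta_2}\,\omega^{1-2\gamma}<\frac{2s}{\varepsilon}.$$

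Since $\gamma\ne1/2$, we can choose two large constants $\omega_1,\omega_2$ with $(\omega_1/\omega_2)^{1-2\gamma}>4s\delta/\varepsilon^2$. No weights satisfy the last display for both types. ∎

### C.2 Proof of Theorem 3.6(b)

Recall that $\ell_*^2+s^2=1$. Let $g>0$ be small. Type 1 is $(u,v,s)$ with $u-v=\ell_*$ and $uv=g/2$. Type 2 is $(\ell_*,0,s)$. Denote their rate functions by $\mathcal R_1$ and $\mathcal R_2$, and set

$$h_0=\log(u/v),\qquad h_1=\log(\ell_*^2/g)+0.8,\qquad h_2=\log(\ell_*^2/g)+0.9 .$$

As $g\to0$, we have $h_0=\log(\ell_*^2/g)+\log2+o(1)$. Thus $0<h_0<h_1<h_2$ for small $g$. We exhibit three points, all with $p+q=g$, whose rates are below $1$.

First, for small $g$,

$$\mathcal R_2\Big(g,0,-\frac{h_2g}{2s}\Big)=1-0.1g+\frac{h_2^2g^2}{4s^2}<1 .$$

Fix such a $g$. Second, $\mathcal R_2(g,0,s)$ is smaller still. Third, $\mathcal R_1(g/2,g/2,0)=1$, and the gradient of $\mathcal R_1$ there is $(-h_0,h_0,-2s)$. So for small $\varepsilon>0$,

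$$\mathcal R_1\Big(\frac{g-\varepsilon}2,\frac{g+\varepsilon}2,\frac{h_1\varepsilon}{2s}\Big)=1+(h_0-h_1)\varepsilon+O(\varepsilon^2)<1 .$$

Now increase the first coordinate of both types by a constant small enough to preserve these three strict inequalities. The instance then lies in $\mathcal C(I_0)$ for some $I_0>1$. By Lemma A.3, with probability tending to $1$, each of the three points is realized by nodes of both labels whose degree is exactly $D=\lfloor gL\rfloor$.

The three vectors $(p-q,t)$ are positive multiples of

$$e_1=\big(1,-\tfrac{h_2}{2s}\big),\qquad e_2=\big(1,\tfrac sg\big),\qquad e_3=\big(-1,\tfrac{h_1}{2s}\big).$$

The sum $e_1+e_3$ points vertically down, and $e_2+e_3$ points vertically up. So the origin is an interior point of the triangle formed by the three vectors. This remains true under the $o(1)$ perturbations in (C.1).

Consequently, for each label, some convex combination of the three inputs $((A\xi)_i,\xi_i)$ is zero. The same combination of the scores equals $\beta_0(D)$. Correct classification would give $\beta_0(D)>0$ from the positive nodes and $\beta_0(D)<0$ from the negative nodes, a contradiction. ∎

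## Appendix D. Analysis of the nonlinear GCN

### D.1 Proof of Theorem 3.7

By homogeneity of $F$,

$$f_i/L=\Psi_{\hat\ell}(p_i,q_i)+2\hat s\,t_i,\qquad\hat\ell=\sqrt{(1-\hat s^2)_+}.$$

On $G$, we have $\hat s=s+o(1)$ and $\hat\ell=\ell_*+o(1)$, where $\ell_*>0$. Every test node has $\delta_i\ge\underline\delta:=\sqrt{I_0-s^2}>\ell_*$.

Inequality (A.3) holds simultaneously in $\ell$ and $w$, so we may take $\ell=\hat\ell$ and $w=\hat s$. On $G$, the event $y_if_i\le0$ then implies

$$S_i\ge2\ell_*\underline\delta-\ell_*^2+s^2-o(1)=1+2\ell_*(\underline\delta-\ell_*)-o(1).$$

By (A.2) and a union bound, the probability of any error is at most

$$e^{-n/2}+N^{-2\ell_*(\underline\delta-\ell_*)+o(1)}\longrightarrow0,$$

uniformly over $\mathcal C(I_0)$. ∎

### D.2 Proof of Theorem 3.8

Fix $p_0>0$, and let $u=\sqrt{p_0+\ell_*^2/4}+\ell_*/2$ and $v=u-\ell_*$. Then $uv=p_0$ and

$$h:=\log(u/v)=F_{\ell_*}'(p_0).$$

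Let $\mathcal R$ be the rate function of the type $(u,v,s)$, and put $\varphi(p,q,t)=\sigma(p)-\sigma(q)+2st$. At the point $(p_0,p_0,0)$,

$$\mathcal R=1,\quad\nabla\mathcal R=-(h,-h,2s),\qquad\varphi=0,\quad\nabla\varphi=(\sigma'(p_0),-\sigma'(p_0),2s).$$

Suppose $\sigma'(p_0)\ne h$. The two gradients are then linearly independent, so there is a nearby point with $p,q>0$, $\mathcal R<1$ and $\varphi<0$. Increase $u$ slightly, keeping $\mathcal R<1$ at this point. A probe instance of this single type, with $\Omega(N)$ positive test nodes, lies in $\mathcal C(I_0)$ for some $I_0>1$. By Lemma A.3, a positive node realizes the point with probability tending to $1$.

The test features are independent of $\hat\mu$. By (A.4) and a Gaussian union bound, with probability tending to $1$ all test nodes satisfy

$$|\langle x_i,\hat\mu\rangle-\theta\xi_i|\le\|\hat\mu-\theta\mu\|\,(\theta+2\sqrt L)=o(L).$$

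Since $\sigma$ is continuous at $p$ and $q$, the realizing node has score $L(\varphi(p,q,t)+o(1))<0$ and is misclassified. This contradicts exact recovery. Hence $\sigma'=F_{\ell_*}'$ on $(0,\infty)$. ∎
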